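# A SHORT PROOF OF THE REGRET BOUND FOR STACKELBERG LEARNING FROM PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leader who steers strategic followers may be able to measure several objectives while learning their relative importance only from pairwise comparisons. Anonymous (2027) gives an optimistic algorithm for this problem and a high-probability regret bound. We give a short, self-contained proof of that bound from one orthogonal projection, one volume comparison and two telescoping sums. One constant needs correcting: the original confidence radius lacks a factor 2 from Taylor's formula, and we show that the theorem is false without it. We prove the theorem with this factor restored, under the original assumptions and with one smaller coefficient, and show that no smaller factor suffices. The same projection improves the rate from $\widetilde O(m\sqrt{\kappa\gamma_TT})$ to $\widetilde O(m\sqrt{\kappa T}+\sqrt{m\gamma_TT})$.

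## 1 INTRODUCTION

A regulator who sets a tax or a toll often knows neither how the affected agents will react nor how to weigh the consequences. Maddux et al. (2025) address the first difficulty for a leader who observes a scalar cost. Anonymous (2027), henceforth *the source*, addresses both. Its leader fits the objectives by kernel ridge regression, fits their weights by logistic regression on comparisons, and acts optimistically. Its main result, Theorem 3.4, bounds the regret of this policy.

The only proof we know is the original one. It passes through six supporting statements and imports six further results:

- the PAC-Bayes confidence sequence of Lee et al. (2024);
- two lemmas of Schlaginhaufen et al. (2025), one of which carries the constant of the counting argument in Lattimore & Szepesvári (2020, Exercise 19.3);
- two information-gain lemmas of Srinivas et al. (2010);
- monotonicity of the posterior variance (Chowdhury & Gopalan, 2017).

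We keep the source's optimism framework and its use of Markov's inequality, and replace the imported results with three direct arguments. Each draws on known ideas. Ridge regression can be viewed as interpolation in a larger space (Kanagawa et al., 2018), and Lahr et al. (2025, Lemma 1) give a sharp form of the resulting error bound. Mixtures of likelihood ratios go back to Robbins (1970); see also Kirschner et al. (2025) and Clerico et al. (2025). Shrinking the parameter set toward an optimum is a device of Blum & Kalai (1999), used for the logistic loss by Foster et al. (2018). Our likelihood bound is that of Lee et al. (2024), with their shrunken set but without their change of measure. The log-determinant potential is standard (Abbasi-Yadkori et al., 2011), and potentials built from matrix inverses appear in Spielman & Srivastava (2009) and Carpentier et al. (2020).

These tools suggest the question:

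*Can the regret bound, with its explicit constants, be proved briefly from first principles?*

It can, once one constant is corrected. Our contributions are the following.

- In Section 3, Theorem 3.4 gives the bound with $\kappa$ replaced by $2\kappa$ in the confidence radius. The whole proof is in Appendices A.1–A.4. Beyond calculus and linear algebra, it uses only the inequalities of Markov and Ville.
- In Section 3, Corollary 3.5 removes the product of the preference and kernel complexities from the rate.
- In Section 4, Proposition 4.1 shows that the correction is forced. The theorem fails with $\eta\kappa$ in place of $2\kappa$ for every $\eta\in(0,2)$, including the printed value $\eta=1$.

**Notation:** Unmarked norms are Euclidean or Hilbert norms, $\|x\|_V^2=x^\top Vx$, and $\mathrm s(z)=1/(1+e^{-z})$. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H_k$.

## 2 PROBLEM SETUP

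In round $t=1,\dots,T$ the leader chooses $\pi^t$ from a compact set $\Pi$. The followers run $K$ steps of an equilibrium-seeking routine and return a profile $x^t$ in a set $\mathcal X$ of diameter $M$. The source assumes that their game is concave and strongly monotone. We use only the consequence that each $\pi$ induces a unique Nash equilibrium $x^\star(\pi)$.

**Assumption 2.1 (Follower accuracy).** There are $C\ge0$ and $c>0$ such that $\mathbb E\|x^t-x^\star(\pi^t)\|^2\le CK^{-c}$ for all $t$.

### 2.1 Information structure and regularity

**Assumption 2.2 (Cost).** The leader pays $J(\pi,x)=\langle\theta^\star,\varphi(\pi,x)\rangle$. The unknown $\theta^\star$ lies in $\Theta=\{\theta\in\mathbb R^m:\|\theta\|\le S\}$, and each $\varphi(\pi,\cdot)$ is $L_\varphi$-Lipschitz.

**Assumption 2.3 (Equilibrium features).** The coordinates of $f(\pi)=\varphi(\pi,x^\star(\pi))$ satisfy $f_j\in\mathcal H_{k_j}$ and $\|f_j\|\le B_j$, where $k_j(\pi,\pi)\le1$.

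Put $B=\max_jB_j$, $B_f^2=\sum_jB_j^2$ and $L=B_f+L_\varphi M$. Then $\|f(\pi)\|\le B_f$ and $\|\varphi(\pi,x)\|\le L$. We take $S,L>0$, since otherwise every cost is zero.

**Assumption 2.4 (Feedback).** The leader sees $\tilde f^t=\varphi(\pi^t,x^t)$ and then, if $t\ge2$, a bit $y^t$ with
$$\mathbb P(y^t=1\mid\mathcal G_t)=\mathrm s(\langle\theta^\star,\Delta^t\rangle),\qquad \Delta^t=\tilde f^{t-1}-\tilde f^t.$$
Here $\mathcal G_t$ is the history up to and including $\tilde f^t$.

Note that $\|\Delta^t\|\le2L$. We write $\varepsilon^t=\tilde f^t-f(\pi^t)$ for the observation error.

### 2.2 Learning objective

With $J(\pi)=\langle\theta^\star,f(\pi)\rangle$ and $J^\star=\inf_\Pi J$, the regret is
$$R^T=\sum_{t=1}^T\big(J(\pi^t,x^t)-J^\star\big)=\sum_{t=1}^T\big(J(\pi^t)-J^\star+\langle\theta^\star,\varepsilon^t\rangle\big).\tag{1}$$

## 3 LEARNING STACKELBERG EQUILIBRIA

We recall the source's algorithm. Fix $\sigma,\lambda>0$ and $\delta\in(0,1)$. Let $K_j^t$ be the kernel matrix of $\pi^1,\dots,\pi^t$, and let $k_j^t(\pi)=(k_j(\pi^\tau,\pi))_{\tau\le t}$. The vectors $\tilde\mu^t(\pi),\sigma^t(\pi)\in\mathbb R^m$ have coordinates
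$$\begin{aligned}\tilde\mu_j^t(\pi)&=k_j^t(\pi)^\top(K_j^t+\sigma^2I)^{-1}(\tilde f_j^\tau)_{\tau\le t},\\ \sigma_j^t(\pi)&=\big(k_j(\pi,\pi)-k_j^t(\pi)^\top(K_j^t+\sigma^2I)^{-1}k_j^t(\pi)\big)^{1/2},\end{aligned}\tag{2}$$
where the matrix terms are zero at $t=0$. The weight estimate $\tilde\theta^t$ minimizes over $\Theta$ the loss
$$\mathcal L_t(\theta)=\sum_{\tau=2}^t\Big(\log\big(1+e^{\langle\theta,\Delta^\tau\rangle}\big)-y^\tau\langle\theta,\Delta^\tau\rangle\Big).$$
Set
$$E=L_\varphi\sqrt{2TCK^{-c}/\delta},\qquad \rho=B+E/\sigma,\qquad q_t(\pi)=\rho\|\sigma^t(\pi)\|,$$
$$V_t=\lambda I+\sum_{\tau=2}^t\Delta^\tau(\Delta^\tau)^\top,\qquad \kappa=\max_{|z|\le2SL}\frac1{\mathrm s'(z)}=4\cosh^2(SL),$$
and define the radius
$$\beta_t^2=\eta\kappa\Big[\log\frac2\delta+m\log\max\Big\{e,\frac{4eSL(t-1)}m\Big\}\Big]+4\lambda S^2.\tag{3}$$
The source's $\beta_t(\delta/2)$ is (3) with $\eta=1$. **Unless stated otherwise, we take $\eta=2$.**

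**Algorithm 1.** Play any $\pi^1$. For $t\ge2$, play a minimizer of $\ell_t(\pi)=\langle\tilde\theta^{t-1},\tilde\mu^{t-1}(\pi)\rangle-b_t(\pi)$, where
$$b_t(\pi)=\beta_{t-1}\big\|\tilde\mu^{t-1}(\pi)-\tilde\mu^{t-1}(\pi^{t-1})\big\|_{V_{t-1}^{-1}}+Sq_{t-1}(\pi).$$

### 3.1 Regret analysis

Let $\gamma_T$ be the supremum of $\frac12\log\det(I+\sigma^{-2}K_j^T)$ over $j$ and over sequences of $T$ actions. Repeated actions are allowed, as in the source's Lemma C.3. Put
$$C_\sigma=\frac2{\log(1+\sigma^{-2})},\quad \Lambda=m\log\Big(1+\frac{4(T-1)L^2}{m\lambda}\Big),\quad Q=\frac{12mL^2}{\lambda\log2}\log\Big(1+\frac{4L^2}{\lambda\log2}\Big).$$

We need three lemmas. The first treats the follower errors as extra coordinates of the unknown function. The observations then become exact, and $\sigma_j^t$ becomes the distance to a growing subspace. The error bound, monotonicity and the information-gain bound can all be read from this one picture.

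**Lemma 3.1 (Projection).** *Suppose $\sum_{t=1}^T\|\varepsilon^t\|^2\le E^2$. Then $\|f(\pi)-\tilde\mu^t(\pi)\|\le q_t(\pi)$ for all $\pi$ and $0\le t\le T$. Moreover, $q_t(\pi)$ is nonincreasing in $t$, and $\sum_{t=1}^Tq_{t-1}(\pi^t)^2\le\rho^2C_\sigma m\gamma_T$.*

**Lemma 3.2 (Volume).** *With probability at least $1-\delta/2$, we have $\|\theta^\star-\tilde\theta^t\|_{V_t}\le\beta_t$ for all $1\le t\le T$.*

**Lemma 3.3 (Telescoping).** *On every trajectory, $\sum_{t=2}^T\|\Delta^t\|^2_{V_{t-1}^{-1}}\le2\Lambda+Q$.*

**Theorem 3.4 (Regret bound).** *Under Assumptions 2.1–2.4, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\begin{aligned}R^T\le{}&2SB_f+\underbrace{2\beta_T\sqrt{(T-1)(2\Lambda+Q)}}_{\text{(I)}}+\underbrace{\Big(2S+\frac{4\beta_T}{\sqrt\lambda}\Big)\rho\sqrt{C_\sigma m\gamma_TT}}_{\text{(II)}}\\&+\underbrace{\Big(S+\frac{4\beta_T}{\sqrt\lambda}\Big)L_\varphi T\sqrt{\frac{2CK^{-c}}\delta}}_{\text{(III)}}.\end{aligned}\tag{4}$$

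This is inequality (9) of the source, with the corrected radius and with $2S$ in place of $4S$ in (II). The saving arises because the previous action enters the optimism argument only through an additive constant, which cancels.

Bessel's inequality, applied to the same projection, separates $\beta_T$ from $\gamma_T$.

**Corollary 3.5 (Additive rate).** *Theorem 3.4 remains true with (II) + (III) replaced by*
$$2S\rho\sqrt{C_\sigma m\gamma_TT}+\frac{4\beta_T}{\sqrt\lambda}\rho\sqrt{(1+\sigma^2)mT}+SE\sqrt T.$$
*Hence $K=\lceil T^{1/c}\rceil$ gives $R^T=\widetilde O(m\sqrt{\kappa T}+\sqrt{m\gamma_TT})$, where $\widetilde O$ hides logarithms and the dependence on $S,B,L,L_\varphi,C,\sigma,\lambda,\delta$.*

## 4 COUNTEREXAMPLE: THE CONSTANT IN THE RADIUS

A lower bound $1/\kappa$ on a second derivative gives quadratic growth with coefficient $1/(2\kappa)$. Equation (31) of the source uses $1/\kappa$. This affects the theorem itself, because a leader whose radius is too small can settle on the wrong action and stop receiving informative comparisons.

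**Proposition 4.1 (The factor 2 is necessary).** *For every $\eta\in(0,2)$, there is an instance satisfying all assumptions of the source, and a choice of inputs, for which the regret of Algorithm 1 exceeds twice the right side of (4) with probability greater than $\delta$.*

At $\eta=1$, the source's bound is at most twice the right side of (4), so its printed statement is false in general. The correction enlarges $\beta_t$ by a factor of at most $\sqrt2$ and changes no rate. Our proof also gives the printed statement, with $\eta=1$, whenever $S(L_\varphi M-E)\ge1$ (Remark A.1).

## 5 CONCLUSION

The regret bound for Stackelberg learning from preferences follows from three elementary lemmas and one optimism inequality. The proof needs no PAC-Bayes inequality, no count of exceptional rounds, and no separate treatment of regression bias and follower error. It also identifies the smallest valid multiplier in (3). We have not examined whether the rate in Corollary 3.5 is optimal.

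## A REGRET ANALYSIS: PROOFS

### A.1 Proof of Lemma 3.1

Fix $j$, and let $\mathbf e_1,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^T$. In $\mathcal H_{k_j}\oplus\mathbb R^T$ define
$$u_\pi=(k_j(\pi,\cdot),0),\qquad z_t=(k_j(\pi^t,\cdot),\sigma\mathbf e_t),\qquad F=\big(f_j,(\varepsilon_j^t/\sigma)_{t\le T}\big).$$
Then $\langle F,u_\pi\rangle=f_j(\pi)$, $\langle F,z_t\rangle=\tilde f_j^t$ and $\|F\|\le\rho$.

Let $P_t$ be the orthogonal projection onto the span of $z_1,\dots,z_t$. These vectors have Gram matrix $K_j^t+\sigma^2I$, so $P_tu_\pi$ has coefficient vector $(K_j^t+\sigma^2I)^{-1}k_j^t(\pi)$. Thus (2) reads
$$\tilde\mu_j^t(\pi)=\langle F,P_tu_\pi\rangle,\qquad \sigma_j^t(\pi)=\|u_\pi-P_tu_\pi\|.\tag{5}$$
Hence $\sigma_j^t(\pi)$ is nonincreasing in $t$, and Cauchy–Schwarz gives $|f_j(\pi)-\tilde\mu_j^t(\pi)|^2\le\rho^2\sigma_j^t(\pi)^2$.

Put $v_t=\sigma_j^{t-1}(\pi^t)^2\in[0,1]$. Since $(0,\mathbf e_t)$ is orthogonal to $u_{\pi^t},z_1,\dots,z_{t-1}$, we have $\|z_t-P_{t-1}z_t\|^2=\sigma^2+v_t$. The product of these squared heights is the Gram determinant. By concavity of the logarithm,
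$$\log(1+\sigma^{-2})\sum_{t=1}^Tv_t\le\sum_{t=1}^T\log(1+\sigma^{-2}v_t)=\log\det(I+\sigma^{-2}K_j^T)\le2\gamma_T.$$
Summing over $j$ gives all three claims. ∎

### A.2 Proof of Lemma 3.2

Let $W_t$ be the average of $e^{\mathcal L_t(\theta^\star)-\mathcal L_t(\theta)}$ over $\theta$ uniform in $\Theta$. For fixed $\theta$, round $t$ multiplies the integrand by the likelihood ratio of $y^t$, which has mean 1 given $\mathcal G_t$. So $W_t$ is a nonnegative martingale with $W_1=1$. Ville's (1939) inequality states that any such martingale satisfies $\mathbb P(\max_tW_t\ge a)\le1/a$ for $a>0$. With probability at least $1-\delta/2$, therefore, $W_t\le2/\delta$ for all $t$. We work on this event.

Let $1/r=\max\{1,4SL(t-1)/m\}$. The set $(1-r)\tilde\theta^t+r\Theta$ lies in $\Theta$ and has an $r^m$ fraction of its volume. Its points are within $2Sr$ of $\tilde\theta^t$, and $\mathcal L_t$ is $2L(t-1)$-Lipschitz, so $\mathcal L_t\le\mathcal L_t(\tilde\theta^t)+m$ on it. Restricting the average to this set gives $W_t\ge r^me^{\mathcal L_t(\theta^\star)-\mathcal L_t(\tilde\theta^t)-m}$, and hence
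$$\mathcal L_t(\theta^\star)-\mathcal L_t(\tilde\theta^t)\le\log(2/\delta)+m\log(e/r).\tag{6}$$

On $\Theta$ we have $\nabla^2\mathcal L_t\succeq(V_t-\lambda I)/\kappa$. Optimality of $\tilde\theta^t$ gives $\langle\nabla\mathcal L_t(\tilde\theta^t),\theta^\star-\tilde\theta^t\rangle\ge0$. By Taylor's formula,
$$\mathcal L_t(\theta^\star)-\mathcal L_t(\tilde\theta^t)\ge\frac1{2\kappa}\|\theta^\star-\tilde\theta^t\|^2_{V_t-\lambda I}\ge\frac{\|\theta^\star-\tilde\theta^t\|_{V_t}^2-4\lambda S^2}{2\kappa}.\tag{7}$$
Comparing (6) and (7) proves the lemma. ∎

### A.3 Proof of Lemma 3.3

Put $w_t=\|\Delta^t\|^2_{V_{t-1}^{-1}}$. Since $\det V_t=(1+w_t)\det V_{t-1}$, the AM–GM inequality for the eigenvalues of $V_T$ gives
$$\sum_{t=2}^T\log(1+w_t)=\log\det(V_T/\lambda)\le m\log\frac{\operatorname{tr}V_T}{m\lambda}\le\Lambda.$$
If $4L^2\le\lambda$, then $w_t\le1$, so $w_t\le2\log(1+w_t)$ and we are done.

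Otherwise $4mL^2/\lambda\le Q$. The bound $w_t\le2L\|V_{t-1}^{-1}\Delta^t\|$ and the Sherman–Morrison formula give
$$w_t=\frac{w_t}{1+w_t}+\frac{w_t^2}{1+w_t}\le\log(1+w_t)+4L^2\big(\operatorname{tr}V_{t-1}^{-1}-\operatorname{tr}V_t^{-1}\big).$$
The right side sums to at most $\Lambda+4mL^2/\lambda\le\Lambda+Q$. ∎

### A.4 Proof of Theorem 3.4

Assumptions 2.1 and 2.2 give $\mathbb E\sum_t\|\varepsilon^t\|^2\le\delta E^2/2$. By Markov's inequality and a union bound, the hypothesis of Lemma 3.1 and the conclusion of Lemma 3.2 hold together with probability at least $1-\delta$. We work on this event.

Fix $t\ge2$. Abbreviate $\mu=\tilde\mu^{t-1}$ and $\theta=\tilde\theta^{t-1}$, and set $a=\langle\theta^\star-\theta,\mu(\pi^{t-1})\rangle$. For every $\pi$,
$$J(\pi)-\langle\theta,\mu(\pi)\rangle-a=\langle\theta^\star-\theta,\mu(\pi)-\mu(\pi^{t-1})\rangle+\langle\theta^\star,f(\pi)-\mu(\pi)\rangle.$$
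By the two lemmas, the right side has absolute value at most $b_t(\pi)$. Hence $\ell_t+a\le J\le\ell_t+a+2b_t$ on $\Pi$. As $\pi^t$ minimizes $\ell_t$,
$$J(\pi^t)-J^\star\le2b_t(\pi^t).$$

For $t\ge1$ let $p_t=q_{t-1}(\pi^t)$ and $d_t=\max_{i\in\{t-1,t\}}\|\tilde\mu^i(\pi^t)-\tilde f^t\|$. The vector $\mu(\pi^{t-1})-\mu(\pi^t)$ is within $d_{t-1}+d_t$ of $\Delta^t$, and $V_{t-1}\succeq\lambda I$. Therefore
$$b_t(\pi^t)\le\beta_T\|\Delta^t\|_{V_{t-1}^{-1}}+\frac{\beta_T}{\sqrt\lambda}(d_{t-1}+d_t)+Sp_t.$$
Insert these bounds in (1), using $J(\pi^1)-J^\star\le2SB_f$ for the first round:
$$R^T\le2SB_f+2\beta_T\sum_{t=2}^T\|\Delta^t\|_{V_{t-1}^{-1}}+\sum_{t=1}^T\Big(2Sp_t+\frac{4\beta_T}{\sqrt\lambda}d_t+S\|\varepsilon^t\|\Big).\tag{8}$$
Lemma 3.1 gives $d_t\le p_t+\|\varepsilon^t\|$. Cauchy–Schwarz, with Lemmas 3.3 and 3.1, gives
$$\sum_{t=2}^T\|\Delta^t\|_{V_{t-1}^{-1}}\le\sqrt{(T-1)(2\Lambda+Q)},\qquad\sum_{t=1}^Tp_t\le\rho\sqrt{C_\sigma m\gamma_TT},\qquad\sum_{t=1}^T\|\varepsilon^t\|\le E\sqrt T.$$
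Substituting into (8) yields (4). ∎

## B AUXILIARY RESULTS

Nothing in this appendix is used to prove Theorem 3.4.

### B.1 Proof of Corollary 3.5

In the notation of Appendix A.1, the vectors $g_t=z_t-P_{t-1}z_t$ are orthogonal and satisfy $\sigma^2\le\|g_t\|^2\le1+\sigma^2$. Since $(0,\mathbf e_t)$ is orthogonal to $z_1,\dots,z_{t-1}$,
$$z_t-P_{t-1}u_{\pi^t}=g_t,\qquad z_t-P_tu_{\pi^t}=P_t(0,\sigma\mathbf e_t)=\frac{\sigma^2}{\|g_t\|^2}\,g_t.$$
By (5), it follows that $|\tilde f_j^t-\tilde\mu_j^i(\pi^t)|\le|\langle F,g_t\rangle|$ for $i\in\{t-1,t\}$. Bessel's inequality gives $\sum_t\langle F,g_t\rangle^2\le(1+\sigma^2)\rho^2$, which recovers a prediction bound of Zhdanov & Kalnishkan (2011).

Summing over $j$ and applying Cauchy–Schwarz, we get $\sum_td_t\le\rho\sqrt{(1+\sigma^2)mT}$. Using this in (8) proves the first claim. For $K=\lceil T^{1/c}\rceil$ we have $E\le L_\varphi\sqrt{2C/\delta}$. Together with $\beta_T=\widetilde O(\sqrt{\kappa m})$, this gives the rate. ∎

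### B.2 Proof of Proposition 4.1

*The instance.* Take $m=\sigma=\lambda=1$, $\Pi=[-1,1]$, $k_1(\pi,\pi')=\pi\pi'$, $\varphi(\pi,x)=\pi$ and $\pi^1=1$. A single follower maximizes $-x^2$ on $[0,1]$ exactly. Then $L_\varphi=0$ and $B=B_f=L=\rho=1$. Since $\kappa\to4$ as $S\to0$, we can fix $S\in(0,1)$ with
$$\xi:=\eta\kappa(1+S)^2/8<1.$$
Let $\theta^\star=S^2$, so that $-1$ is optimal. Set $\delta=2e^{-D}$ and $T=D^2$, and let the integer $D$ tend to infinity. Uniformly over $t\le T$, we have $\beta_t^2=\eta\kappa D+O(\log D)$. Also $\gamma_T\le\frac12\log(1+T)$. The right side of (4) is therefore $O(\sqrt{DT\log T})=o(T)$.

*The leader's rule.* Evaluating (2) gives
$$\ell_t(\pi)=\frac{t-1}t\Big(\tilde\theta^{t-1}\pi-\frac{\beta_{t-1}|\pi-\pi^{t-1}|}{\sqrt{V_{t-1}}}\Big)-\frac{S|\pi|}{\sqrt t}.$$
This function is concave and nonconstant, so only $\pm1$ are played. Suppose the leader has switched action $i$ times before round $t$. Then $V_{t-1}=1+4i$. The leader switches again if
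$$\tilde\theta^{t-1}\pi^{t-1}+\beta_{t-1}/\sqrt{1+4i}\tag{9}$$
is positive, and stays if it is negative.

Let $Z_i$ indicate that the comparison at the $i$th switch favors $-1$. We may draw the $Z_i$ in advance as independent Bernoulli variables of mean $\mathrm s(2S^2)$. Rounds without a switch add only a constant to the loss. After $i$ switches, its derivative is thus $2\big(i\,\mathrm s(2\theta)-Z_1-\dots-Z_i\big)$.

*A bad event.* Let $n_0$ be the largest integer with $S^2(1+4n_0)<\beta_1^2$, and let $n$ be the smallest with $S^2(1+4n)>\beta_T^2$. Both are $(1+o(1))\eta\kappa D/(4S^2)$. Consider
$$A=\big\{Z_1+\dots+Z_{n+1}=\lfloor n_0\,\mathrm s(-2S)\rfloor\big\}.$$
For $i\le n_0$, (9) is positive whatever the estimate. On $A$, for $n_0\le i\le n+1$, the loss is strictly increasing on $[-S,S]$, so the estimate is $-S$.

Consequently, on $A$ the leader leaves $-1$ at once whenever $i\le n+1$, and stays at $+1$ whenever $i\in\{n,n+1\}$. There are thus at most $n+1$ switches, and $-1$ is never played twice in a row. Each play of $+1$ adds $2S^2$ to the regret, so $R^T\ge S^2(T-1)$ on $A$.

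*Its probability.* A binomial variable with parameters $N,p$ equals $l\in\{0,\dots,N\}$ with probability at least $(N+1)^{-2}e^{-N\,\mathrm{kl}(l/N,\,p)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy (Cover & Thomas, 2006, Theorem 11.1.4). Moreover, $\mathrm{kl}(\mathrm s(u),\mathrm s(v))\le(u-v)^2/8$. Indeed, the left side is the first-order Taylor remainder of $\log(1+e^z)$ from $u$ to $v$, and $\mathrm s'\le1/4$. Taking $N=n+1$, $u=-2S$ and $v=2S^2$, we obtain
$$-\log\mathbb P(A)\le(1+o(1))\,\frac{\eta\kappa D}{4S^2}\cdot\frac{S^2(1+S)^2}2=(\xi+o(1))D.$$
For large $D$, then, $\mathbb P(A)>2e^{-D}=\delta$, while $S^2(T-1)$ exceeds twice the right side of (4). ∎

### B.3 A sufficient condition for the printed constant

**Remark A.1 (On the proof in Appendix A).** Suppose $S(L_\varphi M-E)\ge1$. Under the hypothesis of Lemma 3.1, $\|\tilde f^t\|\le B_f+E\le L-1/S$. For $\theta\in\Theta$ we then have
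$$\frac1{\mathrm s'(\langle\theta,\Delta^t\rangle)}\le4\cosh^2(SL-1)\le\frac{\kappa}{\cosh^2(1)}\le\frac\kappa2.$$
So (7) holds with $\kappa$ in place of $2\kappa$. The value of $\eta$ is used nowhere else in Appendix A, and Theorem 3.4 therefore holds with $\eta=1$ in this case.
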